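\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\real}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\x}{\vect{x}}
\newcommand{\xb}{\bar{\vect{x}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}

\begin{document}

\title{Minimax Tracking of Bounded Streaming Convex Costs\\
Measured Only at the Applied Decision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the minimum of a streaming convex cost
can be tracked when exact values and subgradients are available only at the
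decision being applied. The cost is defined on a convex body in $\real^n$,
$n\ge4$, its range has length at most $B$, and it changes by at most $\eps$
per sample at every point. For $\eps\le B/(n^2\ln^3n)$, the minimax error over
such domains and costs is $\sqrt{B\eps}$ ultimately and $(nB\eps^2)^{1/3}$ on
average, up to absolute constants. One free measurement per sample at a second
point reduces both to $n\eps$, up to a logarithm. The upper bounds are
attained by a deterministic cutting-plane method whose computing time is not
counted. The lower bounds hold for randomized algorithms that see all
derivatives in space and time. For a known variation budget
$14B\le V\le BT/n$ over $T$ samples, the minimax dynamic regret is
$(nBV^2T)^{1/3}+nV$ up to logarithms. For smooth strongly convex costs with
large condition number $\kappa$ and $n\gtrsim\ln\kappa$, the average error is
$\kappa^{1/3}\eps$ up to factors polynomial in $n$.
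\end{abstract}

\section{Introduction}

In many streaming applications, the cost is a property of a running system.
Its value and slope can be measured at the current operating point, and
learning about another point requires moving the system there and paying the
resulting cost~\cite{hauswirth}. This paper asks what tracking accuracy is
possible under that restriction.

Consider the time-varying convex program
\begin{align}\label{eq:opt}
f^\star(t)=\min_{\x\in\X}f(\x,t),\qquad t\in\real_{\ge0},
\end{align}
with $\X\subset\real^n$, sampled at times $t_k=k\delta$.
Prediction-correction methods address~\eqref{eq:opt} with the
Hessian~\cite{simonetto} or by extrapolating past solutions~\cite{kamijima}.
Their high-order guarantees rely on a smooth trajectory of minimizers.

Rostami, Moradian and Kia~\cite{rmk} proposed a first-order prediction driven
by the scalar $\nabla_tf$; see also~\cite{rk}. Its purpose is to lower the
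cost at the point where the next gradient is measured. Their analysis assumes
the uniform bound $|\nabla_tf|\le K_1$, together with strong convexity,
smoothness, and bounds on $\nabla_{\x t}f$ and $\nabla_{tt}f$. The resulting
error bound is of order at least $\kappa^2K_1\delta$, where $\kappa$ is the
condition number.

The bound on $\nabla_tf$ is independent of coordinates and allows the
minimizer to jump. It also guarantees that a minimizer of the previous sample
has error at most $2\eps$, where $\eps=K_1\delta$. Under this bound, therefore,
any larger error is due to lack of information. We determine how large that
error must be.

The same measure of change is used in online learning. With total sup-norm
variation $V$ over $T$ rounds, restarted gradient descent has dynamic regret
$O(V^{1/3}T^{2/3})$ on Lipschitz costs, which is optimal for \emph{noisy}
gradients~\cite{bgz}. This corresponds to an average error $O(\eps^{1/3})$ in
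every dimension. Full knowledge of past costs gives $O(\eps)$. To our
knowledge, the intermediate case of one \emph{exact} gradient at the applied
point has not been determined. The sharp results in~\cite{yang,baby,madden}
measure the motion of the minimizer or of a comparator instead. The lower
bound of order $\sqrt\kappa$ in~\cite{madden} also uses infinite dimension.

Our main result, Theorem~\ref{thm:main}, settles this case for convex costs of
bounded range in every dimension $n\ge4$. For small $\eps$, the optimal error
has order $\eps^{1/2}$ ultimately and $n^{1/3}\eps^{2/3}$ on average. Access
to $\nabla_tf$ or to higher derivatives does not change these orders, whereas
one uncharged measurement elsewhere does. We extend the result to variation
budgets, up to logarithms. For smooth strongly convex costs in dimension
$n\gtrsim\ln\kappa$, we show that the optimal powers of $\kappa$ are $1/2$
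ultimately and $1/3$ on average, when polynomial factors in $n$ are allowed.

Our algorithms build on the center-of-gravity method~\cite{levin}, level
bundle models~\cite{lnn}, and querying between an incumbent and a candidate
point~\cite{benameur}. Cautious search for a costly threshold is familiar from
dynamic pricing~\cite{kl,leme}. The lower bounds use hidden affine
pieces~\cite{ny,bgp} and perturbations on disjoint caps~\cite{bronshtein}. The
new steps are a bound on the frequency of costly measurements under drift, and
a slowly varying cost that keeps leading the algorithm into unexplored caps
even in fixed dimension.

\section{Preliminaries}
This section fixes the notation and the class of costs.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the unit ball of $\real^d$ is
$\mathbb{B}^d$, and $u_+=\max\{u,0\}$. For a function on $\X$,
$\|\cdot\|_\infty$ is the supremum norm. We write $f_k=f(\cdot,t_k)$ and
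$f_k^\star=f^\star(t_k)$. The letters $c$ and $C$ denote positive absolute
constants that may change between occurrences.

A convex body is a compact convex set with nonempty interior. We use
Gr\"unbaum's theorem~\cite{grunbaum}: a closed half-space that contains the
centroid of a convex body contains at least a fraction $1/e$ of its volume.

\subsection{Assumptions on the streaming cost}
\begin{assump}[Bounded convex cost]\label{as:convex}
The set $\X$ is a convex body. Each $f(\cdot,t)$ is convex and continuous, has
a subgradient at every point of $\X$, and satisfies
$f(\x,t)-f^\star(t)\le B$ on $\X$.
\end{assump}

\begin{assump}[Bounded rate of change]\label{as:drift}
For all $\x\in\X$ and $t,t'\ge0$, we have $|f(\x,t)-f(\x,t')|\le K_1|t-t'|$.
\end{assump}

Thus $\|f_{k+1}-f_k\|_\infty\le\eps=K_1\delta$. Algorithms know $\X$, $B$ and
$\eps>0$.

\section{Objective statement}
An \emph{online algorithm} chooses $\x_k\in\X$ from its past measurements and
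a random seed. It incurs the error
\[
r_k=f_k(\x_k)-f_k^\star,
\]
and then measures $f_k(\x_k)$ and a subgradient $\vect g_k$ at $\x_k$. A
\emph{probing algorithm} may also measure one further point per sample, at
which no error is charged. Computation and storage are unrestricted. The cost
is fixed in advance, and performance is judged by
\[
E_\infty=\Ex\limsup_{k\to\infty}r_k,\qquad
E_{\av}=\Ex\limsup_{T\to\infty}\frac1T\sum_{k<T}r_k .
\]

Our lower bounds allow any \emph{local} measurement, meaning one that gives
the same answer for two costs that agree in a neighborhood of the measured
pair $(\x,t_k)$. This includes every derivative in $\x$ and $t$ that exists
there.

Let $\mathcal E_\infty$ and $\mathcal E_{\av}$ be the minimax values for
online algorithms: the supremum over $\X$, of the infimum over algorithms, of
the supremum over costs satisfying Assumptions~\ref{as:convex}
and~\ref{as:drift}. Let $\mathcal E_{\rm pr}$ be the corresponding value for
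probing algorithms, under either criterion.

\begin{thm}[Minimax tracking errors]\label{thm:main}
Let $n\ge4$, $\eps\le B/n$ and $\lambda=\ln(2+B/(n\eps))$. Set
$R_\infty=\sqrt{B\eps}$ and $R_{\av}=(nB\eps^2)^{1/3}$. Then
\begin{align*}
c\,(R_\infty+n\eps)&\le\mathcal E_\infty\le C\,(R_\infty+n\eps\lambda),\\
c\,(R_{\av}+n\eps)&\le\mathcal E_{\av}\le C\,(R_{\av}+n\eps\lambda),\\
c\,n\eps&\le\mathcal E_{\rm pr}\le C\,n\eps\lambda .
\end{align*}
In particular, if $\eps\le B/(n^2\ln^3n)$, then
\begin{align}\label{eq:laws}
\mathcal E_\infty=\Theta\big(\sqrt{B\eps}\big),\qquad
\mathcal E_{\av}=\Theta\big((nB\eps^2)^{1/3}\big)
\end{align}
with absolute constants.
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} below, with
$G=18n\eps+R_\infty$, $G=18n\eps+R_{\av}$ and $G=18n\eps$, respectively. The
lower bounds follow from Theorem~\ref{thm:lower} and $E_\infty\ge E_{\av}$.

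For~\eqref{eq:laws}, put $u=B/(n^2\eps)\ge\ln^3n$. Then
$\lambda\le\ln n+\ln(2+u)\le Cu^{1/3}$. Since $R_{\av}=n\eps u^{1/3}$ and
$R_\infty=n\eps u^{1/2}$, the term $n\eps\lambda$ is absorbed.
\end{proof}

The probing upper bound serves as a baseline, and a bound of this kind also
follows by restarting the center-of-gravity method. An online algorithm cannot
afford those restarts, because each of their queries may cost $B$.

\section{First-order algorithms}
Algorithm~\ref{alg:1} keeps an anchor $\xb_k$, an upper bound $U_k$ on its
cost, and a convex lower model $\ell_k$. When these do not certify the anchor,
the prediction step moves a small fraction $\eta$ of the way toward the
centroid of the points that may be substantially better. The step either
lowers $U_k$ or excludes the centroid. Only the second outcome can be
expensive, and we show that it is rare.

\begin{algorithm}[t]
\caption{Tracking with a known rate of change}\label{alg:1}
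\begin{algorithmic}[1]
\State \textbf{Parameters:} $G\ge18n\eps$, $\eta=10\eps/G$
\State Write $a_k(\x)=f_k(\x_k)+\vect g_k^\top(\x-\x_k)$
\State Apply any $\x_0$; set $\xb_1=\x_0$, $U_1=f_0(\x_0)+\eps$,
$\ell_1=a_0-\eps$
\For{$k=1,2,\dots$}
\State $\Gamma_k=U_k-\min_{\X}\ell_k$
\If{$\Gamma_k<2G$}
\State $\x_k=\xb_k$
\Else
\State $P_k=\{\x\in\X:\ell_k(\x)\le U_k-G\}$
\State $\vect c_k=$ centroid of $P_k$
\State $\x_k=(1-\eta)\xb_k+\eta\vect c_k$
\EndIf
\State Apply $\x_k$ and measure $f_k(\x_k)$, $\vect g_k$
\If{$f_k(\x_k)\le U_k-5\eps$}
\State $\xb_{k+1}=\x_k$, $U_{k+1}=f_k(\x_k)+\eps$
\Else
\State $\xb_{k+1}=\xb_k$, $U_{k+1}=U_k+\eps$
\EndIf
\State $\ell_{k+1}=\max\{\ell_k,a_k\}-\eps$
\EndFor
\end{algorithmic}
\end{algorithm}

Call sample $k$ a \emph{rest} if $\Gamma_k<2G$, and \emph{active} otherwise.
An active sample is an \emph{advance} if $f_k(\x_k)\le U_k-5\eps$, and a
\emph{cut} otherwise. By induction, Assumption~\ref{as:drift} gives
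\begin{align}\label{eq:inv}
\ell_k\le f_k,\qquad f_k(\xb_k)\le U_k\le f_k^\star+\Gamma_k .
\end{align}
With $\psi_k=\ell_k-U_k$, we have $P_k=\{\psi_k\le-G\}$ and
\begin{align}\label{eq:age}
\psi_{k+1}\ge\max\{\psi_k,\,a_k-U_k\}-2\eps .
\end{align}

\begin{lem}[Frequency of cuts]\label{lem:cuts}
Consider $\tau$ consecutive samples starting at $k_0$. Suppose that
$0<v_-\le\vol P_k\le v_+$ at the active ones, and put
$\Lambda=1+2.2\ln(v_+/v_-)$. Then at most $\Lambda+9n\eps\tau/G$ of the
samples are cuts. If all $\tau$ samples are active, then
\begin{align}\label{eq:gap}
\Gamma_{k_0+\tau}\le\Gamma_{k_0}+5\eps\Lambda-\eps\tau/2 .
\end{align}
\end{lem}

\begin{proof}
Let $k<k'$ be successive active samples. Put $s=2\eps(k'-k)$ and $u=ns/G$.
By~\eqref{eq:age},
\[
P_{k'}\subset\{\psi_k\le s-G\}\cap\{a_k-U_k\le s-G\}.
\]
Since $\min\psi_k\le-2G$, shrinking $\{\psi_k\le s-G\}$ toward a minimizer of
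$\psi_k$ by the ratio $G/(G+s)$ maps it into $P_k$. Its volume is therefore at
most $e^u\vol P_k$, and so is that of $P_{k'}$.

Suppose that $k$ is a cut. Then $a_k(\x_k)>U_k-5\eps$, while
$a_k(\xb_k)\le U_k$. As $a_k$ is affine,
\[
a_k(\vect c_k)-U_k>-5\eps/\eta=-G/2 .
\]
If $s\le G/2$, then $P_{k'}$ misses $\{a_k\ge a_k(\vect c_k)\}$. Gr\"unbaum's
theorem gives
\[
\vol P_{k'}/\vol P_k\le e^u-1/e\le(1-1/e)e^{2u}.
\]
If $s>G/2$, then $u>1/2$, and the same final bound holds because
$e^u\le(1-1/e)e^{2u}$.

Multiply these estimates from the first active sample to the last. If there
are $q$ cuts, then
\[
(q-1)\ln\frac{e}{e-1}\le\ln\frac{v_+}{v_-}+\frac{4n\eps\tau}{G}.
\]
Since $\ln(e/(e-1))>0.458$, the first claim follows.

If all samples are active, then $G\ge18n\eps$ leaves at least
$\tau/2-\Lambda$ advances. Every sample has $\Gamma_{k+1}\le\Gamma_k+2\eps$,
and an advance improves this bound by $5\eps$. Summing gives~\eqref{eq:gap}.
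\end{proof}

\begin{thm}[Tracking bounds of Algorithm~\ref{alg:1}]\label{thm:upper}
Let Assumptions~\ref{as:convex} and~\ref{as:drift} hold, let $n\ge1$, and put
$\bar\Gamma=3G+11n\eps\ln(2+B/G)$. Algorithm~\ref{alg:1} satisfies
\[
E_\infty\le\bar\Gamma+\frac{10B\eps}{G},\qquad
E_{\av}\le\bar\Gamma+\frac{90nB\eps^2}{G^2}.
\]
The probing algorithm that applies $\xb_k$ and measures at $\x_k$ has
$E_\infty\le\bar\Gamma$.
\end{thm}

\begin{proof}
By~\eqref{eq:inv}, $\psi_k\le f_k-f_k^\star\le B$. At an active sample,
shrinking $\X$ toward a minimizer of $\psi_k$ by the ratio $G/(B+2G)$ thus
maps $\X$ into $P_k$. Lemma~\ref{lem:cuts} applies to every window with
$\Lambda=1+2.2n\ln(2+B/G)$.

Since $\Gamma_k\ge0$, inequality~\eqref{eq:gap} shows that a rest occurs.
Every later run of active samples starts with $\Gamma_k<2G+2\eps$. Hence
$\Gamma_k\le2G+2\eps+5\eps\Lambda\le\bar\Gamma$ from the first rest onward.
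By~\eqref{eq:inv}, this proves the probing bound.

At a rest or an advance, $f_k(\x_k)\le U_k$, so $r_k\le\Gamma_k$. At a cut,
convexity gives $r_k\le\Gamma_k+\eta B$. The long-run fraction of cuts is at
most $9n\eps/G$, and both bounds follow.
\end{proof}

Algorithm~\ref{alg:1} needs a bound on each individual change of the cost.
Algorithm~\ref{alg:2} needs only a bound on the total change,
\begin{align}\label{eq:budget}
\textstyle\sum_{k<T-1}\|f_{k+1}-f_k\|_\infty\le V .
\end{align}
It discards old cuts and tries a geometric sequence of descent thresholds.
Each execution of its innermost loop takes one sample.

\begin{algorithm}[t]
\caption{Tracking with a variation budget}\label{alg:2}
\begin{algorithmic}[1]
\State $S=\lfloor\log_2T\rfloor$, $N=\lceil3n\ln T\rceil$
\State $H=N+\lceil(nBT/V)^{1/3}\rceil$; choose any $\xb\in\X$
\For{stages $s=1,\dots,S,1,\dots,S,\dots$}
\State $\gamma=2^{-s}B$, $P=\X$; apply $\xb$ for one sample
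\For{the next $4H-1$ samples}
\If{$\vol P<T^{-n}\vol\X$}
\State Apply $\xb$
\Else
\State $\vect c=$ centroid of $P$
\State Apply $\x_k=\xb+(\vect c-\xb)/H$
\If{$\vect g_k^\top(\vect c-\xb)\le-\gamma$}
\State $\xb\gets\x_k$ \Comment{advance}
\Else\Comment{cut}
\State $P\gets\{\x\in P:\vect g_k^\top(\x-\vect c)<0\}$
\EndIf
\EndIf
\EndFor
\State $\xb\gets$ point of least measured cost in this stage
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Dynamic regret of Algorithm~\ref{alg:2}]\label{thm:regret}
Let Assumption~\ref{as:convex} and~\eqref{eq:budget} hold, with known
$V\ge B$ and $T\ge2$. Then
\[
\textstyle\sum_{k<T}r_k\le C\big((nBV^2T)^{1/3}\ln T+nV\ln^2T\big).
\]
\end{thm}

\begin{proof}
Consider one stage. Let $F$ be the cost at its first sample, with minimizer
$\x^\star$ and minimum $F^\star$. Let $D$ be the error of the anchor at that
sample, and $D^+$ the error of the anchor at the start of the next stage. Let
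$\nu$ be the total variation between these two samples. By Gr\"unbaum's
theorem, the stage has at most $N$ cuts.

At an advance, convexity gives $f_k(\x_k)\le f_k(\xb)-\gamma/H$. After $q$
advances, the anchor therefore has cost at most $F^\star+D+\nu-q\gamma/H$.
Consequently $r_k\le D+2\nu$ throughout the stage, with an additional $B/H$ at
a cut.

If $\vol P$ never falls below $T^{-n}\vol\X$, there are at least
$4H-1-N\ge2H$ advances. Some measured cost is then at most
$F^\star+D+\nu-2\gamma$. Otherwise a cut $k$ removes a point
$\vect y\in\x^\star+(\X-\x^\star)/T$, so
$\vect g_k^\top(\vect y-\vect c)\ge0$. Since $B/T\le\gamma$,
\[
f_k(\x_k)\le f_k(\vect y)-\vect g_k^\top(\vect c-\x_k)
\le F^\star+\nu+2\gamma .
\]
The stage also measures the value $F^\star+D$. Passing from the best measured
cost to the error at the next stage adds at most $2\nu$. Hence
\begin{align}\label{eq:stage}
D^+\le\min\{D,\max\{D-2\gamma,2\gamma\}\}+3\nu .
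\end{align}

Call a pass through $s=1,\dots,S$ a block. Starting from $D\le B$, induction
in~\eqref{eq:stage} bounds the error after stage $s$ by $2^{1-s}B$ plus three
times the variation so far in the block. A block of variation $v$ thus ends
with error at most $4B/T+3v$. If the next block has variation $v'$, its errors
are at most $4B/T+3v+3v'$, apart from the additional $B/H$ at cuts. Bounding
each error in the first block by $B$, we obtain
\[
\sum_{k<T}r_k\le4HSB+4B+24HSV+\Big\lceil\frac T{4H}\Big\rceil\frac{NB}H .
\]
Substituting the parameters completes the proof.
\end{proof}

\section{Lower bounds}
The hard costs contain steep walls at unknown positions. An algorithm that
approaches them slowly falls behind the minimum, and one that approaches them
quickly overshoots. The first lemma quantifies the overshoot.

Let $\mathcal D\subset\real^n$ contain $J$ disjoint sets, called \emph{caps},
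each of which carries $N$ \emph{walls}. A wall $\alpha$ is a random affine
function $h_\alpha$ that is negative on $\mathcal D$ outside its cap. Given
its gradient, its constant term has density at most $\mu$. Each wall is
\emph{present} with probability $1/2$. All the functions and presence
indicators are independent. Put
\[
W=\max\big(\{0\}\cup\{h_\alpha:\alpha\text{ present}\}\big),
\]
and let $W_{-\alpha}$ be the same maximum without $\alpha$.

Consider a deterministic procedure that makes at most $Q$ adaptive local
measurements of $W$ in $\mathcal D$. Its \emph{comparison run} for $\alpha$ is
its run on $W_{-\alpha}$. Let $\pi_\alpha$ be the probability that this run
queries a point at which $h_\alpha\ge W_{-\alpha}$.

\begin{lem}[Overshoot at hidden walls]\label{lem:walls}
For $\omega>0$, let $Y$ be the smaller of $NJ$ and the number of queries at
which $W>\omega$ in the actual run. Then
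\[
\textstyle\Ex Y\ge\frac12\sum_\alpha\pi_\alpha-\mu\omega NQ .
\]
\end{lem}

\begin{proof}
Let $Q_j$ count the actual queries in cap $j$, and fix a wall $\alpha$ of that
cap. The comparison run has the law of the actual run conditioned on $\alpha$
being absent. Its expected number of queries in the cap is therefore at most
$2\Ex Q_j$.

This run is independent of $h_\alpha$ and of the presence of $\alpha$. At each
of its queries in the cap, $h_\alpha-W_{-\alpha}$ lies in $[0,\omega]$ with
conditional probability at most $\mu\omega$. At its other queries the
difference is negative. So, with probability at least
$\frac12(\pi_\alpha-2\mu\omega\Ex Q_j)$, the following all hold: $\alpha$ is
present, the comparison run has a first query with $h_\alpha\ge W_{-\alpha}$,
and $h_\alpha>W_{-\alpha}+\omega$ at that query.

On this event $W=W_{-\alpha}$ near every earlier query, so the actual run also
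makes that query. There $W>\omega$, and $\alpha$ is the only present wall that
attains $W$. Different walls thus give different queries. Sum over $\alpha$
and use $\sum_jQ_j\le Q$.
\end{proof}

Replacing all walls takes about $B/\eps$ samples, so the minimizer must visit
new caps for a comparable time. The next lemma moves it through arbitrarily
many caps of a three-dimensional ball, with a bounded change of cost per cap.

\begin{lem}[A tour of disjoint caps]\label{lem:tour}
Let $J$ be a power of $4$ and $\rho=80J$. There are unit vectors
$\vect p_1,\dots,\vect p_J\in\real^3$ such that the functions
\begin{align*}
L_j(\vect w)&=\rho\,(1-\vect p_j^\top\vect w),\\
\phi_j(\vect w)&=\max_i\{L_i(\vect w)-400|i-j|\}
\end{align*}
on $\mathbb B^3$ have the following properties.
\begin{enumerate}
\item The sets $\{L_j\le2\}$ are disjoint and lie in $\{\|\vect w\|\ge1/2\}$.
\item Each $\phi_j$ is convex, $0\le L_j\le\phi_j\le2\rho$,
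$\phi_j(\vect p_j)=0$, and $|\phi_{j+1}-\phi_j|\le400$.
\end{enumerate}
\end{lem}

\begin{proof}
List the grid $\{0,\dots,\sqrt J-1\}^2$ as $\vect q_1,\dots,\vect q_J$ in
Hilbert order~\cite{sagan}. Each aligned block of $4^l$ indices fills a square
of side $2^l$, and consecutive blocks fill adjacent squares. Taking
$4^{l-1}<|i-j|\le4^l$ gives
$\|\vect q_i-\vect q_j\|^2\le5\cdot4^l\le20|i-j|$.

Put $\vect u_j=\vect q_j/(2\sqrt J)$ and
$\vect p_j=(\vect u_j,\sqrt{1-\|\vect u_j\|^2})$. The last coordinate is
$1$-Lipschitz on $[0,1/2]^2$. Hence, for $i\ne j$,
\[
1/(4J)\le\|\vect p_i-\vect p_j\|^2\le10|i-j|/J .
\]
If $L_j(\vect w)\le2$, then
$\|\vect w-\vect p_j\|^2\le2(1-\vect p_j^\top\vect w)\le1/(20J)$. This proves
the first property.

Moreover, $L_i(\vect p_j)=\frac\rho2\|\vect p_i-\vect p_j\|^2\le400|i-j|$,
which gives $\phi_j(\vect p_j)=0$. The remaining claims follow directly from
the definition of $\phi_j$.
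\end{proof}

\begin{thm}[Limits of local measurements]\label{thm:lower}
Let $n\ge4$, $\eps\le B/n$ and $\X=\mathbb B^3\times[-1,1]^{n-3}$. Fix a
randomized algorithm with local measurements. Each applicable bound below
holds for some cost satisfying Assumptions~\ref{as:convex} and~\ref{as:drift}.
\begin{enumerate}
\item[(a)] For an online algorithm, $E_{\av}\ge c(nB\eps^2)^{1/3}$.
\item[(b)] For an online algorithm, $E_\infty\ge c\sqrt{B\eps}$.
\item[(c)] For an online or probing algorithm, $E_{\av}\ge cn\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The cost.} Let $H$ be an integer with $1\le H\le B/\eps$, to be chosen
below. Take a power $J$ of $4$ with $B/4<\eps HJ\le B$, and put
\[
N=n-3,\qquad b=B/4,\qquad\gamma=\eps H/400 .
\]
Write $\x=(\vect w,\vect z)$. Cap $j$ is $\{\x\in\X:L_j(\vect w)\le2\}$. Its
walls are
\[
h_{ji}(\x)=\xi_{ji}+\sigma_{ji}z_i-L_j(\vect w),\qquad i=1,\dots,N,
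\]
with independent uniform signs $\sigma_{ji}$ and independent $\xi_{ji}$
uniform on $[1/2,1]$. These walls satisfy the hypotheses of
Lemma~\ref{lem:walls} with $\mu=2$, and $0\le W\le2$. Also
\begin{align}\label{eq:free}
\min_{\vect z}W(\vect w,\vect z)=0\quad\text{for every }\vect w,
\end{align}
because in cap $j$ one can take $z_i=-\sigma_{ji}$.

Time is divided into cycles with independent walls. In each cycle the cost
passes, by linear interpolation in time, through
\begin{gather*}
b\|\vect w\|,\qquad b\|\vect w\|+bW,\\
\gamma\phi_1+bW,\ \dots,\ \gamma\phi_J+bW,\qquad b\|\vect w\| .
\end{gather*}
It stays at $\gamma\phi_j+bW$ for $H$ samples, which we call \emph{visit} $j$.
Transitions between visits take $H$ samples, and the other three transitions
take $4HJ$ samples each. A cycle thus has at most $14HJ$ samples.

All these functions are convex and Lipschitz. Their values lie in $[0,B]$,
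since $2\gamma\rho\le0.4B$ and $bW\le B/2$. As $400\gamma=\eps H$ and
$4HJ\eps>B$, both assumptions hold.

\emph{Two sources of error.} Before the last transition of a cycle,
\begin{align}\label{eq:pay}
r_k\ge bW(\x_k)/4 .
\end{align}
Indeed, during the first transition $f_k^\star=0$, and $W(\x_k)>0$ forces
$r_k\ge b\|\vect w_k\|\ge b/2$. Afterward $f_k$ is $bW$ plus a function of
$\vect w$, so~\eqref{eq:free} gives $r_k\ge bW(\x_k)$.

Say that visit $j$ \emph{fails} if all its decisions satisfy $L_j+W\ge1/2$.
During a visit $f_k^\star=0$, and $\gamma\le b$. Each sample of a failed visit
therefore has $r_k\ge\gamma/2$.

\emph{One of them must occur.} Fix the seed and the walls of earlier cycles.
Apply Lemma~\ref{lem:walls} to the samples before the last transition, with
$Q=28HJ$ to allow for probes, and $\omega=1/(896H)$. Let $\theta_j$ be the
probability that visit $j$ fails, and let $\bar\theta$ be the mean of the
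$\theta_j$.

In the comparison run for wall $(j,i)$, visit $j$ fails with probability at
most $2\theta_j$. If it does not fail, take its first decision with
$L_j+W_{-ji}<1/2$. With conditional probability at least $1/2$ we have
$\sigma_{ji}z_i\ge0$ there, and then $h_{ji}\ge1/2-L_j>W_{-ji}$. Thus
$\pi_{ji}\ge1/2-\theta_j$, and
\[
\Ex Y\ge NJ\big(\tfrac14-\tfrac12\bar\theta-\tfrac1{16}\big).
\]
In every cycle, therefore,
\begin{align}\label{eq:either}
\bar\theta\ge1/4\qquad\text{or}\qquad\Ex Y\ge NJ/16 .
\end{align}

\emph{Consequences.} For an online algorithm, the first alternative gives an
expected total error of at least $JH\gamma/8$ in the cycle.
By~\eqref{eq:pay}, the second gives at least $NJb\omega/64$. The expected
error per sample is hence at least
\begin{align}\label{eq:mean}
c\min\{\eps H,\ NB/H^2\}.
\end{align}
There are at most $J$ failed visits, and $Y\le NJ$. So~\eqref{eq:either} also
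shows that, with probability at least $1/16$, the cycle contains an error of
at least
\begin{align}\label{eq:peak}
c\min\{\eps H,\ B/H\}.
\end{align}

The errors are bounded. The reverse Fatou lemma thus turns~\eqref{eq:mean}
and~\eqref{eq:peak} into lower bounds of the same orders on $E_{\av}$ and
$E_\infty$, averaged over the random cost. Some fixed cost attains at least
each average. Taking $H=\lfloor(nB/\eps)^{1/3}\rfloor$ proves~(a), and taking
$H=\lfloor\sqrt{B/\eps}\rfloor$ proves~(b).

For~(c), suppose first that $N\ge449$, and take $H=\lfloor N/449\rfloor$. Then
$Y\le28HJ<NJ/16$. The first alternative in~\eqref{eq:either} must hold, which
gives $E_{\av}\ge c\gamma\ge cn\eps$.

If $N<449$, take $f_k=\pm\eps z_1/4$ with independent uniform signs. Keep the
cost constant within $\delta/4$ of each sample and interpolate linearly
elsewhere. Both assumptions hold, and $\x_k$ is independent of the $k$th sign.
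Hence $\Ex r_k=\eps/4\ge cn\eps$, and we conclude as before.
\end{proof}

\begin{rem}[Minimax dynamic regret]
Let $n\ge4$ and $14B\le V\le BT/n$, and put $\eps=V/T$. The costs above
satisfy~\eqref{eq:budget}. A cycle has at most $14B/\eps\le T$ samples, so
complete cycles cover at least half of the horizon. The per-cycle estimates
give a worst-case expected regret of at least $c((nBV^2T)^{1/3}+nV)$.
Theorem~\ref{thm:regret} is therefore optimal up to its logarithms.
\end{rem}

\begin{rem}[Lipschitz costs]\label{rem:lip}
In fixed dimension, the Lipschitz constants of these costs grow as
$\eps\to0$. This is unnecessary when $n\ge C\ln(2B/\eps)$. In that case take
$\vect w\in\mathbb B^{n-1}$, $N=1$, $\rho=80$, and any $J\le B/\eps$ unit
vectors at mutual distance at least $1/2$. Both properties in
Lemma~\ref{lem:tour} hold, because the caps have radius less than $1/4$ and
$L_i\le160$. The costs are now $CB$-Lipschitz on a set of diameter at most
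$3$, and~\eqref{eq:mean} gives $E_{\av}\ge c(B\eps^2)^{1/3}$. Even for
Lipschitz costs, no bound polynomial in $n$ has an exponent of $\eps$ above
$2/3$.
\end{rem}

\section{Smooth strongly convex costs}
We now return to the unconstrained setting of~\cite{rmk}, keeping only its
bound on $\nabla_tf$ among the assumptions on time variation.

\begin{thm}[Optimal powers of the condition number]\label{thm:smooth}
Let $\X=\real^n$. Consider costs that satisfy Assumption~\ref{as:drift} and
are $m$-strongly convex with $M$-Lipschitz gradient in $\x$. Put
$\kappa=M/m$.
\begin{enumerate}
\item[(a)] Each of the following bounds is attained by a deterministic online
algorithm that knows $m$, $M$ and $\eps$:
\begin{align*}
E_\infty&\le C\big(\sqrt\kappa+n\ln(2\kappa)\big)\eps,\\
E_{\av}&\le C\big((n\kappa)^{1/3}+n\ln(2\kappa)\big)\eps .
\end{align*}
\item[(b)] If $\kappa\ge C$ and $n\ge C\ln\kappa$, every randomized online
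algorithm with local measurements has $E_\infty\ge c\sqrt\kappa\,\eps$ on some
such cost, and $E_{\av}\ge c\kappa^{1/3}\eps$ on some such cost.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Run Algorithm~\ref{alg:1} with $G\ge50n\eps\ln(2\kappa)$, building the
model from $a_k+\frac m2\|\cdot-\x_k\|^2$ in place of $a_k$.
Relations~\eqref{eq:inv} and~\eqref{eq:age} still hold, and so does
Lemma~\ref{lem:cuts}.

Suppose that $2G\le\Gamma_k\le A$. Since $\ell_k$ is $m$-strongly convex,
$P_k$ and $\xb_k$ lie in one ball of radius $\sqrt{2A/m}$. On the ball of
radius $\sqrt{2A/M}$ about the minimizer of $f_k$, we have
$\psi_k\le f_k-f_k^\star\le A$. Shrinking this ball toward the minimizer of
$\psi_k$ by the ratio $G/(2A)$ maps it into $P_k$. On a window with
$\Gamma_k\le A$, the lemma thus applies with
\[
\Lambda=1+2.2n\ln(2\sqrt\kappa A/G).
\]
The choice of $G$, with $A\ge2G$ and $G\ln(A/G)\le A/e$, gives
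$5\eps\Lambda\le A/2$.

Apply~\eqref{eq:gap} with $A$ equal to the running maximum of $\Gamma_k$ in a
run of active samples. It shows that $\Gamma_k$ never exceeds twice its value
at the start of the run. By~\eqref{eq:gap} again, every run ends. After the
first rest, $\Gamma_k\le2(2G+2\eps)\le5G$.

At a subsequent cut, $\|\x_k-\xb_k\|\le2\eta\sqrt{10G/m}$. Smoothness and
$\|\nabla f_k(\xb_k)\|^2\le2M\Gamma_k$ give
\[
r_k\le2\Gamma_k+M\|\x_k-\xb_k\|^2\le10G+4000\kappa\eps^2/G .
\]
Other samples have $r_k\le5G$, and the long-run fraction of cuts is at most
$9n\eps/G$. Hence $E_\infty\le C(G+\kappa\eps^2/G)$ and
$E_{\av}\le C(G+n\kappa\eps^3/G^2)$. Optimizing $G$ in each bound proves~(a).

(b) Put $J=\lfloor c_1\kappa\rfloor$, $\gamma=\eps H/3$ and $b=\gamma J$,
where $c_1$ is a small absolute constant and $H\ge1$ is an integer. Choose
unit vectors $\vect p_1,\dots,\vect p_J$ with pairwise inner products at most
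$0.1$. They exist because a random pair violates this condition with
probability at most $e^{-n/200}$.

In $\mathcal D=1.2\,\mathbb B^n$, the caps $\{\vect p_j^\top\x\ge0.9\}$ are
disjoint, since $1.2\sqrt{2.2}<1.8$. Give cap $j$ the single wall
$h_j=\vect p_j^\top\x-\xi_j$, with $\xi_j$ uniform on $[0.9,0.95]$. Thus $N=1$
and $\mu=20$.

Fix a smooth radial cutoff $0\le\chi\le1$, supported in $\mathcal D$ and equal
to $1$ on $1.1\,\mathbb B^n$. The cost is
\[
\tfrac\gamma2\|\x\|^2+C_1b(\|\x\|-1)_+^2+\chi(\x)\Psi(\x,t).
\]
In each cycle, with fresh walls, $\Psi$ passes linearly through
\begin{gather*}
b\|\x\|^2,\qquad b\|\x\|^2+bW^2,\\
bW^2-\gamma\vect p_j^\top\x\quad(j=1,\dots,J),\qquad b\|\x\|^2 .
\end{gather*}
Each visit $j$, and each transition between visits, takes $H$ samples. The
other three transitions take $HJ$ samples each. The two kinds of transition
change the cost by at most $3\gamma$ and $3b$, respectively. So
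Assumption~\ref{as:drift} holds, and a cycle has at most $5HJ$ samples.

On $\mathcal D$, the function $\Psi$ is convex. Because the caps are disjoint,
its value, gradient and almost-everywhere Hessian are $O(b)$. The Hessian of
$(\|\x\|-1)_+^2$ is at most $2\vect I$, and is at least $\frac2{11}\vect I$
for $\|\x\|\ge1.1$. For a large absolute $C_1\ge100$, the cost is therefore
$\gamma$-strongly convex with $O(b)$-Lipschitz gradient. For small $c_1$, a
rescaling of $\x$ puts it in the required class without changing any error.

Before the last transition, a decision in $\mathcal D$ with $W>\omega$, where
$\omega\le1/2$, has
\begin{align}\label{eq:pay2}
r_k\ge f_k(\x_k)-f_k(\vect0)\ge b\omega^2-2\gamma .
\end{align}
For $\|\x_k\|>1.1$ this follows from the $C_1$ term. Otherwise it follows from
$b\|\x_k\|^2\ge0.81b$ in the first transition, and from $bW^2$ afterward.

If wall $j$ is absent, the minimizer during visit $j$ is $\vect p_j$. Let
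$\theta_j$ be the probability that the comparison run for this wall stays
farther than $0.05$ from $\vect p_j$ throughout that visit. Then
$\pi_j\ge1-\theta_j$. If the mean of the $\theta_j$ is at least $1/2$, then in
expectation at least $J/4$ visits have error at least $\gamma/800$ at every
sample. Otherwise Lemma~\ref{lem:walls}, with $Q=5HJ$ and $\omega=1/(800H)$,
gives $\Ex Y\ge J/8$.

Choose $H$ largest with $J\omega^2\ge3H$, so that $H\ge c\kappa^{1/3}$. Then
\eqref{eq:pay2} is at least $\gamma H$, and either alternative gives an
expected error per sample of at least $c\gamma$. Next choose $H$ largest with
$J\omega^2\ge3$, so that $H\ge c\sqrt\kappa$. Then each cycle contains an
error of at least $\gamma/800$ with probability at least $1/8$. These
estimates also hold for the bounded errors $\min\{r_k,b\}$, so the reverse
Fatou argument of Theorem~\ref{thm:lower} completes the proof.
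\end{proof}

\section{Conclusion}
A uniform bound on $\nabla_tf$ suffices to track a bounded convex cost,
without smoothness or strong convexity. When measurements are confined to the
applied decision, the optimal error for $n\ge4$ and small $\eps=K_1\delta$ is
$\Theta(\sqrt{B\eps})$ ultimately and $\Theta((nB\eps^2)^{1/3})$ on average.
No prediction rule built from local information improves these orders.

Several questions remain open. We have not determined the minimax errors for
$n\le3$, or the average error when both the dimension and a Lipschitz constant
are fixed. The logarithm in the term $n\eps\lambda$ and the dependence on $n$
in Theorem~\ref{thm:smooth} may not be sharp. The lower bounds do not cover
costs with additional prescribed bounds on $\nabla_{\x t}f$ or $\nabla_{tt}f$.
Finally, our algorithms use exact centroids, and we do not know whether their
accuracy is attainable at the $O(n)$ cost per sample of the methods
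in~\cite{rmk,rk}.

\begin{thebibliography}{99}
\bibitem{hauswirth} A.~Hauswirth, Z.~He, S.~Bolognani, G.~Hug, and
F.~D\"orfler, ``Optimization algorithms as robust feedback controllers,''
\emph{Annual Reviews in Control}, vol.~57, 2024.

\bibitem{simonetto} A.~Simonetto, A.~Mokhtari, A.~Koppel, G.~Leus, and
A.~Ribeiro, ``A class of prediction-correction methods for time-varying convex
optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.

\bibitem{kamijima} T.~Kamijima, N.~Marumo, and A.~Takeda, ``A simple yet
highly accurate prediction-correction algorithm for time-varying
optimization,'' arXiv:2504.05798, 2025.

\bibitem{rmk} M.~Rostami, H.~Moradian, and S.~S. Kia, ``First-order dynamic
optimization for streaming convex costs,'' arXiv:2310.07925, 2023.

\bibitem{rk} M.~Rostami and S.~S. Kia, ``Time-varying convex optimization with
$O(n)$ computational complexity,'' arXiv:2410.15009, 2024.

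\bibitem{bgz} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic
optimization,'' \emph{Operations Research}, vol.~63, 2015.

\bibitem{yang} T.~Yang, L.~Zhang, R.~Jin, and J.~Yi, ``Tracking slowly moving
clairvoyant: Optimal dynamic regret of online learning with true and noisy
gradient,'' in \emph{Proc. ICML}, 2016.

\bibitem{baby} D.~Baby and Y.-X. Wang, ``Optimal dynamic regret in exp-concave
online learning,'' in \emph{Proc. COLT}, 2021.

\bibitem{madden} L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the
tracking error of first-order online optimization methods,''
arXiv:2003.02400, 2020.

\bibitem{levin} A.~Yu. Levin, ``On an algorithm for the minimization of convex
functions,'' \emph{Soviet Math. Dokl.}, vol.~6, 1965.

\bibitem{lnn} C.~Lemar\'echal, A.~Nemirovskii, and Yu.~Nesterov, ``New
variants of bundle methods,'' \emph{Math. Program.}, vol.~69, 1995.

\bibitem{benameur} W.~Ben-Ameur and J.~Neto, ``Acceleration of cutting-plane
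and column generation algorithms: Applications to network design,''
\emph{Networks}, vol.~49, 2007.

\bibitem{kl} R.~Kleinberg and T.~Leighton, ``The value of knowing a demand
curve: Bounds on regret for online posted-price auctions,'' in \emph{Proc.
FOCS}, 2003.

\bibitem{leme} R.~Paes Leme, B.~Sivan, Y.~Teng, and P.~Worah, ``Learning to
price against a moving target,'' in \emph{Proc. ICML}, 2021.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{bgp} G.~Braun, C.~Guzm\'an, and S.~Pokutta, ``Lower bounds on the
oracle complexity of nonsmooth convex optimization via information theory,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{bronshtein} E.~M. Bronshtein, ``$\varepsilon$-entropy of convex sets
and functions,'' \emph{Siberian Math. J.}, vol.~17, 1976.

\bibitem{grunbaum} B.~Gr\"unbaum, ``Partitions of mass-distributions and of
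convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol.~10, 1960.

\bibitem{sagan} H.~Sagan, \emph{Space-Filling Curves}. Springer, 1994.
\end{thebibliography}

\end{document}
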